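# The Cost of Confidence in Black-Box Online to Batch Conversions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For exp-concave losses, an improper online learner with regret $R$ gives expected excess risk $R/T$ from $T$ observations. Known ways of obtaining a comparable bound with high probability change the learner or the losses it receives. We determine what can be achieved when neither may be changed. For bounded losses, if a conversion may spend the equivalent of $K$ passes of the learner over the data, the optimal excess risk at confidence $1-\delta$ is of order

$$
\frac{R+\log(1/\delta)}{T}+\min\left\{\frac{R\log(1/\delta)}{T\log(2K)},\ \sqrt{\frac{\log(1/\delta)}{T}}\right\}.
$$

In particular, every regret bound yields a fast high-probability rate in a single pass. The lower bound holds for all adaptive conversions and every $K\ge1$. It also shows that simulating the shifted losses of van der Hoeven, Zhivotovskiy, and Cesa-Bianchi takes exponentially many runs on the original loss. Finally, we discuss the computational consequences for logistic regression.

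## 1 Introduction

Averaging the predictions of an online learner is the usual way to turn a regret bound into a risk bound. Write $L=\log(1/\delta)$. For a bounded convex loss, regret $R$ gives excess risk $R/T$ in expectation, and $O(R/T+\sqrt{L/T})$ with probability $1-\delta$ [2]. For strongly convex or exp-concave losses, Kakade and Tewari [17] and Mehta [18] removed the square root when the learner predicts within a convex reference class.

Many of the best regret bounds, however, belong to *improper* learners, which predict outside the reference class. This is unavoidable in model aggregation and in logistic regression [13, 8]. For such learners, Audibert [1] showed that averaging can have deviations of order $1/\sqrt T$. Standard confidence boosting does not apply, because the excess risk can be negative. Foster et al. [8] stated a conversion for arbitrary learners under the logarithmic loss, with leading term $RL/T$, but Mourtada and Gaïffas [19] observed that its proof fails for this reason.

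The remedies found so far act on the learner. Wintenberger [22] added a second-order correction to exponential weights; see also [14]. The closest work to ours is that of van der Hoeven, Zhivotovskiy, and Cesa-Bianchi [15]. They run the learner on a *shifted loss*, which evaluates each comparator at its midpoint with the current prediction, and prove that shifted regret $R$ gives excess risk $O((R+L)/T)$. They also suggest that small ordinary regret should generally come with small shifted regret. This is true for exponential weights, which accepts any exp-concave loss. But a learner built for one loss need not accept another, and an efficient implementation may not survive the change.

We therefore ask what a regret bound is worth when the learner can only be run as it is. We may restart it, copy it, and feed it any data, and we pay for each update. The answer is as follows.

> A regret bound for the original loss always gives a fast rate with high probability. In one pass, the regret and the confidence term multiply. With $K$ passes, their product is divided by $\log(2K)$, and no black-box method obtains a better fast rate.

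The additive rate $(R+L)/T$ of [15] is thus reached with $K=2^{\min\{R,L\}}$. Whenever plain averaging is far from that rate, a budget exponential in $\min\{R,L\}$ is also necessary.

Section 2 describes the model. Section 3 presents the conversion, and Section 4 proves the matching lower bound. In Section 5 we compare ordinary and shifted regret. Sections 6 and 7 treat logistic regression and its computational complexity.

## 2 Notation and preliminaries

We observe i.i.d. copies $Z_1,\dots,Z_T$ of a random element $Z$ of $\mathcal Z$, and write $\mathbb E_{t-1}$ for expectation given everything before $Z_t$. Let $\mathcal G$ be a convex set of predictors, $\mathcal F$ a reference class, and $\ell$ a real-valued loss. We assume that there are $\alpha,m>0$ such that, for every $z$,

$$
g\mapsto e^{-\alpha\ell(g,z)}\ \text{is concave on }\mathcal G,\qquad
\ell(g,z)-\ell(f,z)\le m\quad\text{for } g\in\mathcal G,\ f\in\mathcal G\cup\mathcal F. \tag{1}
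$$

Comparators outside $\mathcal G$ may have arbitrarily large losses. Put $\gamma=\max\{m,1/\alpha\}$. Then $e^{-\ell/\gamma}$ is concave and $\ell$ is convex on $\mathcal G$. The excess risk is

$$
\mathcal E(g)=\sup_{f\in\mathcal F}\mathcal E_f(g),\qquad \mathcal E_f(g)=\mathbb E\,[\ell(g,Z)-\ell(f,Z)].
$$

One sequence of comparators approaches the supremum for all $g$ simultaneously. It therefore suffices to prove upper bounds for a fixed $f$ with $\mathcal E_f$ finite.

An *online learner* $\mathcal A$ maps finite sequences in $\mathcal Z$ to $\mathcal G$. It has *regret* $R\ge0$ if, for all $n\le T$, all $z_1,\dots,z_n$, and all $f\in\mathcal F$,

$$
\sum_{t=1}^n\Big(\ell\big(\mathcal A(z_1,\dots,z_{t-1}),z_t\big)-\ell(f,z_t)\Big)\le R. \tag{2}
$$

A *conversion with budget* $K\ge1$ knows $\mathcal G,\ell,T,R,\delta$, but not $\mathcal F$. It receives the sample and the prediction of $\mathcal A$ on the empty sequence. In one *update*, it takes a sequence whose prediction it already holds, appends any point of $\mathcal Z$, and receives the entire predictor that $\mathcal A$ assigns to the longer sequence. It may make $KT$ updates, adaptively and with randomization, and then outputs a predictor. All other computation is free. Plain averaging has budget $1$.

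We will use a standard fact [3, Section 3.3]. For $(1/\gamma)$-exp-concave losses, the exponential weights algorithm (EWA) on $M$ experts, with uniform prior and learning rate $1/\gamma$, has regret at most $\gamma\log M$ on every sequence.

The next two lemmas are versions of Lemma 1 and Theorem 1 of [15] in the present setting.

**Lemma 1.** *Let $a,g\in\mathcal G$ and $x=(\ell(a,z)-\ell(g,z))/\gamma$. Then*

$$
\ell(a,z)-\ell\big(\tfrac{a+g}2,z\big)\ge\gamma\Big(\frac x2+\frac{x^2}9\Big).
$$

*Proof.* By concavity of $e^{-\ell/\gamma}$, the left side is at least $\gamma\log\frac{1+e^x}2=\gamma\big(\frac x2+\log\cosh\frac x2\big)$. Now use $\log\cosh y\ge y^2/2-y^4/12$ and $|x|\le1$. ∎

**Lemma 2.** *Fix $a\in\mathcal G$. Suppose that each $g_t\in\mathcal G$ is chosen before $Z_t$ is seen, and that the shifted regret satisfies, almost surely,*

$$
\sum_{t=1}^n\Big(\ell(g_t,Z_t)-\ell\big(\tfrac{g_t+a}2,Z_t\big)\Big)\le\widetilde R. \tag{3}
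$$

*Then, with probability at least $1-\delta$, we have $\mathcal E_a\big(\frac1n\sum_tg_t\big)\le\big(2\widetilde R+\frac92\gamma\log\frac1\delta\big)/n$.*

The proof is in Appendix A.

**Additional notation.** Throughout, $L=\log(1/\delta)\ge2$. We write $x_+=\max\{x,0\}$ and $\|V\|_k=(\mathbb E|V|^k)^{1/k}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

## 3 Online to batch for unmodified learners

Our conversion improves a predictor, called the *anchor*, over a sequence of epochs. It has one integer parameter $k\ge1$.

An epoch starts with an anchor $a\in\mathcal G$ and takes $kn$ fresh observations, divided into consecutive blocks $B_1,\dots,B_k$ of length $n$. Each set $S\subseteq\{1,\dots,k\}$ defines an expert:

- On blocks with index outside $S$, the expert predicts $a$.
- On blocks with index in $S$, it follows a freshly started copy of $\mathcal A$ that is fed only those blocks.

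Let $g_t$ be the prediction of EWA over these $2^k$ experts, run on the original loss. The next anchor is

$$
a'=\frac1{kn}\sum_{t\in B_1\cup\dots\cup B_k}\frac{a+g_t}2. \tag{4}
$$

Only $2^{i-1}$ different copies of $\mathcal A$ are active in block $i$. An epoch therefore takes $(2^k-1)n\le2^{k-1}kn$ updates.

We start from any $a_0\in\mathcal G$. Epoch $j=0,1,\dots$ has block length $n_j=\lfloor q^j\rfloor$, where $q=1.02$, and turns $a_j$ into $a_{j+1}$. We run as many complete epochs as the sample allows and return the last anchor $\widehat g_k$. For $k=1$, this is a single pass with restarts.

**Theorem 1.** *Assume (1) and (2). The estimator $\widehat g_k$ has budget $2^{k-1}$ and satisfies*

$$
\big\|\mathcal E(\widehat g_k)_+\big\|_k\lesssim\frac{R+k\gamma}T.
$$

*Proof.* Fix $f$, consider one epoch, and condition on its past. Let $\Delta=\mathcal E_f(a)$, $\Delta'=\mathcal E_f(a')$, and $d_t=\ell(a,Z_t)-\ell(g_t,Z_t)$. Sums over $t$ run through the epoch unless stated otherwise.

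We first bound the empirical gain $\sum_td_t$ from below. Suppose that $\Delta>0$, and call block $i$ *good* if

$$
\sum_{t\in B_i}\big(\ell(a,Z_t)-\ell(f,Z_t)\big)\ge n\Delta-m.
$$

The variables $1-(\ell(a,Z_t)-\ell(f,Z_t))/m$ are independent and nonnegative, with mean at most one. By Feige's inequality (Lemma 4), each block is good with probability at least $1/13$, independently of the others. The number $U$ of good blocks thus satisfies

$$
\mathbb E\Big(1-\frac U{2k}\Big)^k\le\mathbb Ee^{-U/2}\le\Big(1-\frac{1-e^{-1/2}}{13}\Big)^k\le0.97^k. \tag{5}
$$

Both (2) and the guarantee of EWA hold on every sequence. We may therefore apply them to the expert indexed by the set of good blocks, although this set depends on the data. By (2), the total loss of that expert is smaller than the loss of $a$ by at least $U(n\Delta-m)-R$. EWA loses at most $\gamma k\log2$ more. Hence

$$
\sum_td_t\ge Un\Delta_+-R-2k\gamma. \tag{6}
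$$

If $\Delta\le0$, we set $U=0$, and (6) follows by comparison with the expert $S=\emptyset$.

Next, we pass from the empirical gain to the risk. Let

$$
\Gamma_t=\mathcal E_f(a)-\mathcal E_f\big(\tfrac{a+g_t}2\big),\qquad\xi=\sum_t\Big(\frac{d_t}2-\Gamma_t\Big),\qquad x_t=\frac{d_t}\gamma.
$$

Using $e^v\le1+v+\frac34v^2$ for $|v|\le1$, and then Lemma 1, we obtain

$$
\log\mathbb E_{t-1}e^{x_t/4}\le\mathbb E_{t-1}\Big[\frac{x_t}4+\frac{3x_t^2}{64}\Big]\le\frac12\,\mathbb E_{t-1}\Big[\frac{x_t}2+\frac{x_t^2}9\Big]\le\frac{\Gamma_t}{2\gamma}.
$$

It follows that $\mathbb Ee^{\xi/(2\gamma)}\le1$. Thus $\Pr(\xi>v)\le e^{-v/(2\gamma)}$, and $\|\xi_+\|_k\le2\gamma(k!)^{1/k}\le2k\gamma$.

By convexity and (4), we have $kn(\Delta-\Delta')\ge\sum_t\Gamma_t=\frac12\sum_td_t-\xi$. Together with (6), this gives

$$
\Delta'_+\le\Big(1-\frac U{2k}\Big)\Delta_++\frac{R/2+k\gamma+\xi_+}{kn}. \tag{7}
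$$

We now remove the conditioning and put $e_j=\|\mathcal E_f(a_j)_+\|_k$. Minkowski's inequality, (5), and $n_j\ge q^j/2$ imply

$$
e_{j+1}\le0.97\,e_j+\frac{R+6k\gamma}{kq^j}.
$$

Since $0.97q\le0.99$ and $e_0\le\gamma$, induction gives $q^je_j\le102(R+6k\gamma)/k$ for all $j$. If exactly $J$ epochs fit into the sample, then $T<k\sum_{j=0}^Jq^j\le51kq^J$. Therefore $e_J\lesssim(R+k\gamma)/T$. ∎

Theorem 1 controls the *positive part* of the excess risk, so Markov's inequality becomes available. This leads to the main upper bound.

**Theorem 2.** *Assume (1) and (2). For every $K\ge1$, there is a conversion with budget $K$, which does not need to know $R$, whose output satisfies with probability at least $1-\delta$*

$$
\mathcal E(\widehat g)\lesssim\frac1T\Big(R+\gamma L+\frac{RL}{\log(2K)}\Big).
$$

*Proof.* Let $k=\min\{\lfloor\log_2(2K)\rfloor,\lceil L\rceil\}$ and $M=\lceil(L+1)/k\rceil$. Then

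$$
M\lesssim1+\frac L{\log(2K)},\qquad Mk\lesssim L. \tag{8}
$$

If $T<2M$, the claim follows from $\mathcal E\le m$. Otherwise, apply Theorem 1 to $M$ disjoint subsamples of size $\lfloor T/(2M)\rfloor$. By Markov's inequality for the $k$-th moment, each output has excess risk at most $CM(R+k\gamma)/T$ with probability at least $1-e^{-k}$, where $C$ is absolute. By independence, the best of them satisfies this bound with probability at least $1-e^{-kM}\ge1-\delta/2$.

We aggregate these $M$ fixed predictors on the remaining observations, as in [15, Section 5]. That is, we run EWA on the losses $g\mapsto\ell(\frac{g_t+g}2,Z_t)$, where $g_t$ is its own prediction, and average the predictions. This makes no calls to $\mathcal A$. The losses are $(1/\gamma)$-exp-concave, so (3) holds with $\widetilde R=\gamma\log M$.

Apply Lemma 2 to the best of the $M$ predictors. With probability at least $1-\delta/2$, aggregation adds $O(\gamma(\log M+L)/T)$ to the excess risk. The claim follows from (8). ∎

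**Remark 1 (randomized learners).** Both theorems hold for a randomized learner whose regret on each fixed sequence exceeds $R$ with probability at most $(2T)^{-k}$. Use fresh randomness in each epoch. Inequality (7) holds with $R$ replaced by the largest positive regret against $f$ over the $2^k$ subsequences. This variable is always at most $mT$, and it exceeds $R$ with probability at most $T^{-k}$. Its $k$-th norm is therefore at most $R+m$.

Several ingredients of the construction have a history. Geometrically growing epochs are familiar from stochastic optimization [12]. Experts that are active only on part of the data go back to [9, 4]. Paying for variance with the gain at a midpoint is the idea behind [1, 15]. Our departure from [15] is that the midpoint is taken with a frozen anchor, after the learner has run. The regret bound is then needed only on blocks where the anchor looks about as bad as it is.

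## 4 A matching lower bound under the logarithmic loss

We consider density estimation on $\mathcal Z=\{1,\dots,N\}$. Densities are taken with respect to the uniform distribution $\nu$, and $\nu[\varphi]$ denotes the mean of $\varphi$ under $\nu$. Let $\mathcal G$ be the set of densities with values in $[1/4,4]$, and let $\ell(g,z)=-\log g(z)$. For $\mathcal F\subseteq\mathcal G$, condition (1) holds with $\alpha=1$ and $m=\log16$.

**Theorem 3.** *There is an absolute constant $c_1\in(0,1)$ with the following property. Let $2\le R\le T$, $2\le L\le T$, and $K\ge1$, and let $N$ be a sufficiently large power of two. Consider any conversion with budget $K$, whose output may be an arbitrary density. Then there are a finite class $\mathcal F\subseteq\mathcal G$, a learner with regret $R$, and a distribution such that, with probability greater than $\delta$,*

$$
\mathcal E(\widehat g)\ge c_1\left(\frac{R+L}T+\min\left\{\frac{RL}{T\log(2K)},\sqrt{\frac LT}\right\}\right). \tag{9}
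$$

When $\mathcal F\subseteq\mathcal G$, plain averaging gives excess risk $O(R/T+m\sqrt{L/T})$ [2]. The better of this bound and Theorem 2 matches (9) up to a constant, for all $R,L,T,K$ in the stated range.

The terms $R/T$ and $L/T$ follow from classical testing arguments, given in Appendix B. For the last term, we build a learner that knows a good density but withholds it until the regret bound forces its release. We then show that, with probability greater than $\delta$, none of the sequences tried by the conversion forces the release.

### 4.1 The construction

Let $c_0\le1/16$ be a small absolute constant, fixed in Lemma 3, and set

$$
\kappa=\log(2K),\qquad u=\frac16\sqrt{\frac LT},\qquad\theta=\min\Big\{\frac{c_0Ru}\kappa,\frac12\Big\}.
$$

The last term of (9) is of order $\theta u$. If $c_0R<3\kappa$, it is $O(L/T)$ and Appendix B covers it. We therefore assume $c_0R\ge3\kappa$, so that $\theta\ge3u$.

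Let $\sigma=\tanh\theta\le1/2$. For a sign $\epsilon\in\{-1,1\}$, define

$$
w(\epsilon)=\log(1+\sigma\epsilon)=\theta\epsilon-\log\cosh\theta.
$$

Let $\tau_*=\theta^{-1}\log\cosh\theta$, which lies in $[\theta/3,\theta/2]$, and put $\tau_\pm=\tau_*\pm u$. Then $0\le\tau_-<\tau_+<1/2$. For a random sign $\epsilon$,

$$
\mathbb Ew(\epsilon)=\theta u\ \text{ if }\ \mathbb E\epsilon=\tau_+,\qquad\mathbb Ew(\epsilon)\le-\theta u\ \text{ if }\ \mathbb E\epsilon\le\tau_-. \tag{10}
$$

For $s\in\{-1,1\}^N$, write $\bar s=\nu[s]$ and define the densities

$$
f_s(z)=\frac{1+\sigma s_z}{1+\sigma\bar s},\qquad p_s(z)=\frac{1+\tau_+s_z}{1+\tau_+\bar s}.
$$

In instance $s$, the class is $\mathcal F=\{f_s\}$ and the data have density $p_s$. For $A\subseteq\mathcal Z$, let

$$
h_A(z)=\frac{1+\mathbf 1\{z\in A\}}{1+|A|/N},\qquad W(A)=\sum_{z\in A}w(s_z).
$$

Both $f_s$ and $h_A$ belong to $\mathcal G$.

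Let $\mathcal A_0$ be the learner that outputs $h_A$, where $A$ is the set of points in its input. It does not depend on $s$. The learner $\mathcal A_s$ outputs $f_s$ if some prefix of its input, possibly the whole input, has a point set $A$ with $W(A)>R/2$. Otherwise it agrees with $\mathcal A_0$.

Call $s$ *balanced* if $|\bar s|\le N^{-1/3}$. We check that $\mathcal A_s$ has regret $R$ when $s$ is balanced and $N$ is large. In a round where it predicts $h_A$, its regret on the point $z$ is

$$
\log\frac{f_s(z)}{h_A(z)}\le w(s_z)-\mathbf 1\{z\in A\}\log2+\frac TN+|\bar s|.
$$

Since $w\le\log2$, the first two terms have a nonpositive sum at a repeated point. Over new points they add up to the current value of $W$, which is at most $R/2+\log2$ up to and including the round that causes the switch. After the switch the regret is zero. The total is at most $R/2+\log2+T(T/N+N^{-1/3})$, which is at most $R$ for large $N$.

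### 4.2 A tree of updates

The updates of a conversion form a rooted tree whose edges are labelled by points of $\mathcal Z$. For a node $v$, let $A_v$ be the set of labels on the path from the root to $v$.

**Lemma 3.** *Fix such a tree with at most $KT$ edges. Suppose that the signs $s_z$ are independent, with means at most $\tau_-$. If $c_0$ is a sufficiently small absolute constant, then*

$$
\Pr\big(W(A_v)\le R/2\ \text{ for all nodes }v\big)\ge e^{-L/8}.
$$

*Proof.* A depth-first walk visits every node in at most $2KT$ steps. Cut the walk into stretches of at most $n=\lceil u^{-2}\rceil$ steps. This can be done with at most $2KTu^2+1=KL/18+1\le KL$ stretches.

Consider one stretch $v_0,v_1,\dots$. Its nodes form a connected subtree, so one of them, $v_*$, is an ancestor of all the others. Thus $A_{v_*}\subseteq A_{v_i}$ for every $i$, and (10) gives $\mathbb EW(A_{v_i})\le\mathbb EW(A_{v_*})$. With $X_i=W(A_{v_i})-\mathbb EW(A_{v_i})$, we obtain

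$$
\max_iW(A_{v_i})\le W(A_{v_*})+\max_{i,j}|X_i-X_j|. \tag{11}
$$

The two values of $w$ differ by $2\theta$. By Hoeffding's lemma and (10), the choice $\lambda=2u/\theta$ gives

$$
\mathbb Ee^{\lambda w(s_z)}\le e^{-\lambda\theta u+\lambda^2\theta^2/2}=1.
$$

Therefore $\Pr(W(A_{v_*})>R/4)\le e^{-uR/(2\theta)}\le e^{-\kappa/(2c_0)}\le e^{-8\kappa}$.

For the second term in (11), note that $A_{v_i}$ and $A_{v_j}$ differ in at most $|i-j|$ points. So $X_i-X_j$ is sub-Gaussian with variance proxy $\theta^2|i-j|$. By Lemma 6, with probability at least $1-2e^{-8\kappa}$,

$$
\max_{i,j}|X_i-X_j|\le C\theta\sqrt n\,(1+\sqrt{8\kappa})\le\sqrt2\,Cc_0R\,\frac{1+\sqrt{8\kappa}}\kappa.
$$

As $\kappa\ge\log2$, the right side is at most $R/4$ when $c_0$ is small enough.

Hence $W\le R/2$ along the whole stretch, except with probability at most $3e^{-8\kappa}\le3/(256K)$. This event is decreasing in $s$, because $w$ is increasing. By Harris's inequality (Lemma 5), it holds for all stretches simultaneously with probability at least

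$$
\Big(1-\frac3{256K}\Big)^{KL}\ge e^{-L/8}.\qquad∎
$$

### 4.3 Proof of Theorem 3

We keep $T,R,L,K$ fixed and let $N\to\infty$. All $o(1)$ terms are uniform over conversions.

Let $\mathbb M$ be the joint law obtained by drawing $s$ uniformly and then drawing the sample from $p_s$. We define two further laws $\mathbb Q_+$ and $\mathbb Q_-$. Under $\mathbb Q_\pm$, the sample is a uniform tuple of $T$ distinct points. Given the sample, the signs are independent, with mean $\tau_\pm$ at the sample points and mean zero elsewhere. Under all three laws, the random seed of the conversion is independent of everything else.

On tuples of distinct points, the ratio of $\mathbb M$ to $\mathbb Q_+$ is

$$
(1+\tau_+\bar s)^{-T}\prod_{i<T}\Big(1-\frac iN\Big).
$$

By Chebyshev's inequality, $s$ is balanced with $\mathbb Q_+$-probability $1-o(1)$. So the ratio tends to one in probability, and the total variation distance between $\mathbb M$ and $\mathbb Q_+$ is $o(1)$.

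Run the conversion with the learner $\mathcal A_0$. Its tree of updates and its output $g_0$ are functions of the sample and the seed only. Let $E$ be the event that $W(A_v)\le R/2$ at every node of this tree. On $E$, induction over the updates shows that the conversion receives the same answers from $\mathcal A_s$ as from $\mathcal A_0$. It therefore outputs $g_0$ when run with $\mathcal A_s$.

We first bound the probability of $E$. Conditioning on the sample and the seed, Lemma 3 gives $\mathbb Q_-(E)\ge e^{-L/8}$. The laws $\mathbb Q_-$ and $\mathbb Q_+$ differ only in the means of $T$ signs. By the Cauchy–Schwarz inequality,

$$
\mathbb Q_-(E)^2\le\mathbb Q_+(E)\,\mathbb E_{\mathbb Q_+}\Big(\frac{d\mathbb Q_-}{d\mathbb Q_+}\Big)^2=\mathbb Q_+(E)\Big(1+\frac{4u^2}{1-\tau_+^2}\Big)^T\le\mathbb Q_+(E)\,e^{L/4}.
$$

Thus $\mathbb Q_+(E)\ge e^{-L/2}$.

Next, we show that $g_0$ is a poor predictor. Let $\varphi=\sqrt{g_0}-1$. Then $\nu[\varphi]\le0$, $\nu[\varphi^2]\le2$, and $\log g_0\le2\varphi$. Since $\tau_+<1/2$,

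$$
\mathbb E_{Z\sim p_s}\log g_0(Z)\le2\,\frac{\nu[\varphi]+\tau_+\nu[s\varphi]}{1+\tau_+\bar s}\le2\,\big|\nu[s\varphi]\big|.
$$

Under $\mathbb Q_+$, given the sample and the seed, $\nu[s\varphi]$ has variance at most $2/N$ and mean at most $\sqrt{2T/N}$ in absolute value. It therefore tends to zero in probability. On the other hand,

$$
\mathbb E_{Z\sim p_s}\log f_s(Z)=\theta\,\frac{\bar s+\tau_+}{1+\tau_+\bar s}-\log\cosh\theta-\log(1+\sigma\bar s),
$$

which tends to $\theta u$ in probability. Hence $\mathcal E(g_0)\ge\theta u/2$ with $\mathbb Q_+$-probability $1-o(1)$.

It follows that, with $\mathbb M$-probability at least $e^{-L/2}-o(1)>\delta$, the vector $s$ is balanced, $E$ holds, and $\mathcal E(g_0)\ge\theta u/2$. So for some fixed balanced $s$, the conversion run with $\mathcal A_s$ on data from $p_s$ has, with probability greater than $\delta$, excess risk at least

$$
\frac{\theta u}2=\min\left\{\frac{c_0RL}{72\,T\log(2K)},\ \frac1{24}\sqrt{\frac LT}\right\}.
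$$

Choosing the hardest of this instance and the two in Appendix B proves (9). ∎

## 5 Ordinary and shifted regret

We return to the suggestion in [15] that small regret should come with small shifted regret. For the logarithmic loss it is correct, with no loss in the constant. However, any black-box reduction needs exponentially many runs.

**Proposition 1.** *Consider the logarithmic loss.*

1. *From a learner with regret $R$, run on all subsequences of the data, one can construct a sequential predictor whose shifted regret against every $f\in\mathcal F$ is at most $R$.*
2. *There is an absolute constant $c>0$ such that the following holds in the setting of Section 4, for $2\le R\le T$ and a sufficiently large power of two $N$. If $\log(2K)\le cR$, then no sequential predictor with values in $\mathcal G$ and budget $K$ can guarantee shifted regret at most $cT$ for every class and every learner with regret $R$.*

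*Proof.* The first part uses the specialist construction of [9, 4]. Let $\mathcal A[S]$ be the density predicted after the subsequence $(z_i)_{i\in S}$, and let $S_{<i}=S\cap\{1,\dots,i-1\}$. Starting from $\omega_0(\emptyset)=1$, define recursively

$$
g_t=\sum_{S\subseteq\{1,\dots,t-1\}}\omega_{t-1}(S)\,\mathcal A[S],\qquad\omega_t(S)=2^{-t}\prod_{i\in S}\frac{\mathcal A[S_{<i}](z_i)}{g_i(z_i)}\quad\text{for }S\subseteq\{1,\dots,t\}.
$$

If the weights $\omega_{t-1}$ sum to one, then the weights $\omega_t$ sum to $\frac12+\frac12g_t(z_t)/g_t(z_t)=1$. Applying (2) to each subsequence gives

$$
1=\sum_S\omega_T(S)\ge e^{-R}\,2^{-T}\sum_S\prod_{i\in S}\frac{f(z_i)}{g_i(z_i)}=e^{-R}\prod_{t=1}^T\frac{g_t(z_t)+f(z_t)}{2g_t(z_t)}.
$$

The logarithm of the last product is the shifted regret, which is therefore at most $R$.

For the second part, let $\varepsilon=c_1/26$, $L=\varepsilon^2T$, and $c=\varepsilon^2/3$. Since $\log2\le cR\le cT$, we have $2\le L\le T$. Suppose that a predictor with budget $K$ guarantees shifted regret $\widetilde R$. By Lemma 2, its average has excess risk at most $2\widetilde R/T+13\varepsilon^2$ with probability at least $1-\delta$.

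This average is a conversion with budget $K$, and the minimum in (9) equals $\varepsilon$. Theorem 3 gives $2\widetilde R/T+13\varepsilon^2\ge c_1\varepsilon=26\varepsilon^2$. Hence $\widetilde R>cT$. ∎

## 6 Logistic regression

Let $Z=(X,Y)$, with $X\in\mathbb R^d$, $\|X\|\le r$, and $Y\in\{-1,1\}$. We use the logarithmic loss and the class of conditional probabilities $(1+e^{-y\langle\beta,x\rangle})^{-1}$ with $\|\beta\|\le b$.

Theorem 2 lets us use the ordinary Bayesian posterior, which is log-concave for a Gaussian prior. Its regret is $O(d\log(2+rbT))$ by Kakade and Ng [16]. Di Gennaro, Chakraborty, and Zhivotovskiy [6, Section 3] give a randomized implementation with the following properties:

- Its predictions are smoothed averages of sigmoids, with values in $[\frac1{4T},1-\frac1{4T}]$.
- On each fixed sequence of length at most $T$, it satisfies the same regret bound with probability at least $1-\eta$.
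- Its running time is polynomial in $d$, $T$, $rb$, and $\log(1/\eta)$.

**Corollary 1.** *For every $K\ge1$, there is an estimator that can be computed and evaluated in time $K\cdot\mathrm{poly}(d,T,rb,L)$ and satisfies, with probability at least $1-\delta$,*

$$
\mathcal E(\widehat g)\lesssim\frac{d\log(2+rbT)}T\Big(1+\frac L{\log(2K)}\Big)+\frac{L\log(4T)}T.
$$

*Proof.* Let $\mathcal G$ consist of the conditional probabilities with values in $[\frac1{4T},1-\frac1{4T}]$. Condition (1) holds with $\alpha=1$ and $m=\log(4T)$, whatever the value of $b$. Apply Theorem 2 and Remark 1 with $\eta=(2T)^{-k}$, where $k\le\lceil L\rceil$. Each epoch aggregates at most $2K$ experts, and the output is an explicit convex combination of $O(KT)$ predictors. ∎

With $K=1$, this proves the bound stated in [8, Theorem 5] for two classes, up to the arguments of the logarithms. With $K=\delta^{-\varepsilon}$ for any fixed $\varepsilon>0$, it gives the additive bound of [15, Section 4.2.1], in the same sense. The running time is then polynomial whenever $1/\delta$ is.

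## 7 Computational complexity and additional remarks

Section 7 of [15] suggests that the sampling methods of [8] extend to the shifted posterior for logistic regression. That posterior need not be log-concave. Under an assumption of Daniely [5], its guarantee cannot be obtained in time polynomial in $\log(1/\delta)$ by any method, black-box or not.

The assumption is [5, Assumption 1.2], on the hardness of strongly refuting random XOR formulas of polylogarithmic arity. We need only the following consequence [5, Theorem 1.4].

**(H)** No $\mathrm{poly}(d)$-time algorithm finds, with probability $0.9$, a classifier with error at most $1/4$ for every distribution $D$ on $\{-1,1\}^d\times\{-1,1\}$ that admits a vector $v$ with $\|v\|_1\le\mathrm{poly}(d)$ and $D(y\langle v,x\rangle\le1)\le2^{-\sqrt{\log d}}$.

The reduction uses the known principle that very high confidence can force robustness; see [10] for its use in private estimation.

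**Proposition 2.** *Assume (H), and let $p\ge1$ be an integer. No estimator for logistic regression that can be computed and evaluated in time $\mathrm{poly}(d,T,rb,L)$ satisfies, for all distributions and all $\delta$,*

$$
\mathcal E(\widehat g)\le\frac{p\,(d^p+L)\log^p(2+dT+rb)}T\quad\text{with probability at least }1-\delta.
$$

*Proof.* Take $D$ and $v$ as in (H). Let $\eta=2^{-\sqrt{\log d}}$ and $G=\{y\langle v,x\rangle>1\}$. Put $r=\sqrt d$, and let $b=\mathrm{poly}(d)$ bound $\|5v\|$. Define

$$
D'=(1-\mu)\,D(\cdot\mid G)+\mu D,\qquad\mu=\frac1{100(1+rb)}.
$$

The loss of the parameter $5v$ is at most $e^{-5}$ on $G$ and at most $1+rb$ everywhere. Its risk under $D'$ is thus at most $0.02$. Moreover, $dD'/dD$ is at least one on $G$ and equals $\mu$ outside $G$. So $\mathrm{KL}(D\|D')\le\eta\log(1/\mu)$.

Run the supposed estimator with $T=d^{p+1}$ and $L=10(T\eta\log(1/\mu)+1)$. This takes time $\mathrm{poly}(d)$, and the assumed bound tends to zero as $d\to\infty$. For large $d$ and a sample from $D'$, the output therefore has $D'$-risk above $0.05$ with probability at most $e^{-L}$.

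Let $\pi$ be the probability of the same event for a sample from $D$. The data processing inequality gives $\pi L-\log2\le T\,\mathrm{KL}(D\|D')$, so $\pi\le0.1$. Outside this event, predicting the more likely label has error at most $0.05/\log2<0.08$ under $D'$. Its error under $D$ is at most $0.08+\eta$, contradicting (H). ∎

We close with two remarks on scope. First, we have not optimized the constants in Theorem 2, which are much larger than those of [15]. Second, Theorem 3 is proved for the logarithmic loss, and other losses may allow more under additional assumptions on the learner. For example, the shifted squared loss is a multiple of a squared loss with a modified label. A learner that accepts labels beyond their natural range can then be run on it in one pass, as in [15, Section 6].

## References

[1] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NIPS*, 2007.

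[2] N. Cesa-Bianchi, A. Conconi, and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Trans. Inform. Theory*, 2004.

[3] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[4] A. Chernov and V. Vovk. Prediction with expert evaluators' advice. *ALT*, 2009.

[5] A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016. arXiv:1505.05800.

[6] F. Di Gennaro, S. Chakraborty, and N. Zhivotovskiy. Efficient logistic regression with mixture of sigmoids. arXiv:2604.02920, 2026.

[7] U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.*, 2006.

[8] D. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Logistic regression: the importance of being improper. *COLT*, 2018.

[9] Y. Freund, R. Schapire, Y. Singer, and M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

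[10] K. Georgiev and S. Hopkins. Privacy induces robustness: information-computation gaps and sparse mean estimation. *NeurIPS*, 2022.

[11] T. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.

[12] E. Hazan and S. Kale. Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. *JMLR*, 2014.

[13] E. Hazan, T. Koren, and K. Levy. Logistic regression: tight bounds for stochastic and online optimization. *COLT*, 2014.

[14] D. van der Hoeven, N. Zhivotovskiy, and N. Cesa-Bianchi. A regret-variance trade-off in online learning. *NeurIPS*, 2022.

[15] D. van der Hoeven, N. Zhivotovskiy, and N. Cesa-Bianchi. High-probability risk bounds via sequential predictors. arXiv preprint, 2023.

[16] S. Kakade and A. Ng. Online bounds for Bayesian algorithms. *NIPS*, 2004.

[17] S. Kakade and A. Tewari. On the generalization ability of online strongly convex programming algorithms. *NIPS*, 2008.

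[18] N. Mehta. Fast rates with high probability in exp-concave statistical learning. *AISTATS*, 2017.

[19] J. Mourtada and S. Gaïffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *JMLR*, 2022.

[20] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] O. Wintenberger. Optimal learning with Bernstein online aggregation. *Machine Learning*, 2017.

## A Auxiliary lemmas

**Lemma 4** (Feige [7, Theorem 1]). *If $V_1,\dots,V_n$ are independent and nonnegative, with means at most one, then $\Pr\big(\sum_iV_i<\sum_i\mathbb EV_i+1\big)\ge1/13$.*

**Lemma 5** (Harris [11]). *Under a product measure on $\{-1,1\}^N$, decreasing events $E_1,\dots,E_n$ satisfy $\Pr(\bigcap_iE_i)\ge\prod_i\Pr(E_i)$.*

**Lemma 6** (Dudley's inequality). *Suppose that $\mathbb Ee^{\lambda(X_i-X_j)}\le e^{\lambda^2\theta^2|i-j|/2}$ for all $\lambda\in\mathbb R$ and $0\le i,j\le n$. Then, for an absolute constant $C$ and all $x\ge0$,*

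$$
\Pr\Big(\max_{i,j}|X_i-X_j|>C\theta\sqrt n\,(1+x)\Big)\le2e^{-x^2}.
$$

This is [21, Theorem 8.1.6] for the metric $\theta\sqrt{|i-j|}$. Its diameter is $\theta\sqrt n$, and its covering number at radius $\varepsilon\theta\sqrt n$ is at most $1+\varepsilon^{-2}$. The entropy integral is therefore $O(\theta\sqrt n)$.

*Proof of Lemma 2.* Let $x_t=(\ell(g_t,Z_t)-\ell(a,Z_t))/\gamma$ and $y_t=2x_t/9$. Lemma 1, with the roles of the two predictors exchanged, and (3) give

$$
\sum_t(y_t+y_t^2)=\frac49\sum_t\Big(\frac{x_t}2+\frac{x_t^2}9\Big)\le\frac{4\widetilde R}{9\gamma}.
$$

Since $e^{-y-y^2}\le1-y$ for $|y|\le1/2$, we have $\mathbb E_{t-1}e^{-y_t-y_t^2}\le e^{-\mathbb E_{t-1}y_t}$. Thus $\exp\sum_t(\mathbb E_{t-1}y_t-y_t-y_t^2)$ has mean at most one. By Markov's inequality, with probability at least $1-\delta$,

$$
\frac2{9\gamma}\sum_t\mathcal E_a(g_t)=\sum_t\mathbb E_{t-1}y_t\le\frac{4\widetilde R}{9\gamma}+\log\frac1\delta.
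$$

Convexity of $\mathcal E_a$ completes the proof. ∎

## B The statistical terms in Theorem 3

Let $M=\lfloor e^R\rfloor$, so that $M\ge7$ and $\log M\ge R/2$. For $N>M$, a Hadamard matrix provides pairwise orthogonal sign vectors $s^{(1)},\dots,s^{(M)}$ with mean zero. For $\varepsilon\le1/2$, let $\mathcal F$ consist of the densities $f_i=1+\varepsilon s^{(i)}$. For $i\ne j$,

$$
\nu\big[|f_i-f_j|\big]=\varepsilon,\qquad\mathrm{KL}(f_i\|f_j)\le\nu\big[(f_i-f_j)^2/f_j\big]\le4\varepsilon^2.
$$

Take EWA on $\mathcal F$, with learning rate one, as the learner. Its regret is at most $\log M\le R$. Let the data have density $f_i$ for an unknown $i$. The learner does not depend on $i$, so the conversion is an ordinary estimator. By Pinsker's inequality, an output with excess risk below $\varepsilon^2/8$ is at $L_1$ distance less than $\varepsilon/2$ from $f_i$, and hence identifies $i$.

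We apply two standard testing bounds [20, Chapter 2].

For $\varepsilon^2=R/(64T)$, Fano's inequality shows that identification fails, for some $i$, with probability at least

$$
1-\frac{R/16+\log2}{\log M}\ge1-\frac18-\frac{\log2}{\log7}>\frac12>\delta.
$$

For $\varepsilon^2=L/(16T)$, the Bretagnolle–Huber inequality shows that it fails, for $i=1$ or $i=2$, with probability at least $\frac14e^{-L/4}>\delta$, since $L\ge2$.

These two instances give excess risk at least $R/(512T)$ and $L/(128T)$, respectively, each with probability greater than $\delta$. ∎
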